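# Optimal Prefix Free Codes for I.I.D. Weights in Expected $O(n\lg k)$ Time, and in Expected Linear Time on the Word RAM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm which computes an optimal binary prefix free code for $n$ unsorted weights, and analyze it on weights drawn independently from an arbitrary, unknown distribution. With only additions, subtractions and comparisons of weights, its expected time is within $O(n(1+\mathbb E\lg k))$, where $k$ is the number of distinct code lengths. If $k\le n^{1/3000}$ except with probability $O(1/\lg n)$, the bound improves to $O(n(1+\mathbb E\mathcal H))$, where $\mathcal H$ is the entropy of the distribution of code lengths. This is optimal for each such distribution separately. On the word RAM, a variant takes expected linear time for every word size and every distribution on positive one-word integers, a bound which is not known for sorting the same weights.

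**Keywords:** Average Case, Deferred Data Structure, Entropy, Huffman, Partial Sorting, Word RAM.

## 1 Introduction

Given $n\ge2$ positive weights $x_1,\dots,x_n$, an *optimal prefix free code* assigns them binary strings of lengths $\ell_1,\dots,\ell_n$, none a prefix of another, so as to minimize $\sum_i\ell_ix_i$. The task is to compute the lengths, from which a code tree follows in linear time.

Suppose that the code uses $k$ distinct lengths, with multiplicities $n_1,\dots,n_k$. We write
$$\mathcal H=\sum_{h=1}^k\frac{n_h}{n}\lg\frac n{n_h}\le\lg k .$$
Choosing another optimal code changes $\mathcal H$ by $O(1)$ and $k$ by a constant factor (Lemma 4).

### 1.1 Previous works

Huffman's algorithm [11] takes time $O(n\lg n)$. Several results improve on it for particular inputs.

- Sorted weights can be processed in linear time (van Leeuwen [14]). If they are given as $r$ runs of equal values, time $O(r(1+\lg(n/r)))$ suffices, and the weights of the internal nodes are also obtained as runs (Moffat and Turpin [15]).
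- For unsorted weights, Belal and Elmasry [6] give the bound $O(nk)$. Barbay [4] recounts the history of this bound, and reports their question of whether $O(n\lg k)$ is possible.
- Barbay [4] sorts the weights only partially, using the deferred data structure of Karp *et al.* [12]. He obtains time $O(n(1+\lg\alpha))$, where $\alpha$ counts the alternations between leaves and internal nodes in van Leeuwen's algorithm. He asks for a running time governed by $\mathcal H$ instead.
- On the word RAM, one can sort first, in expected time $O(n\sqrt{\lg\lg n})$ [10]. Linear time sorting is known for very short and for long words [2,3], but not for all word sizes. A linear time algorithm for optimal codes was announced in a preprint [5] which, to our knowledge, was withdrawn.

The adaptive bounds gain nothing on some very ordinary inputs. For uniform weights in $(0,1]$, the number $k$ is of order $\lg n$. Moreover, each interval of width $8/n$ contains a leaf followed by an internal node with constant probability, so $\mathbb E\alpha\in\Omega(n)$. Both $nk$ and $n\lg\alpha$ are then of order $n\lg n$, although $\mathbb E\mathcal H\in O(1)$.

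### 1.2 Contributions

*Does a typical instance require more sorting than the output itself reveals?* We study weights drawn independently from a distribution $\mathcal D$. It may have atoms, may depend on $n$, and is not known to the algorithm. Let $\delta=1/3000$. The constants in both theorems are independent of $\mathcal D$.

**Theorem 1.** *There is a deterministic algorithm which only adds, subtracts and compares weights, and which computes an optimal prefix free code for every input in time $O(n\lg n)$. On $n$ independent samples from any distribution $\mathcal D$ on the positive reals, its expected time is within*
$$O\big(n(1+\mathbb E\mathcal H)+n\lg n\cdot\Pr[k>n^\delta]\big)\ \subseteq\ O\big(n(1+\mathbb E\lg k)\big).$$
*For every $\mathcal D$, every algorithm in the algebraic decision tree model needs expected time $\Omega(n(1+\mathbb E\mathcal H))$, output included. The algorithm is thus optimal for each $\mathcal D$ with $\Pr[k>n^\delta]\in O(1/\lg n)$.*

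**Theorem 2.** *On a word RAM with multiplication and any word size $w\ge\lg n$, there is a deterministic algorithm, correct on every input, which takes expected time $O(n)$ on $n$ independent samples from any distribution on the positive $w$-bit integers.*

*Proof.* Lemmas 2 and 3 give the correctness and the worst case bound. Lemmas 13 and 14 give the expected times, and Lemma 15 gives the lower bound. ∎

The last condition of Theorem 1 holds whenever the support of $\mathcal D$ spans a ratio of at most $2^{n^\delta/10}$. For the usual fixed distributions (uniform, exponential, log-normal, Pareto of any index), the expected time is linear:

**Corollary.** *If $\mathcal D$ is fixed and $\mathbb E[x^\eta+x^{-\eta}]<\infty$ for some $\eta>0$, then the algorithm of Theorem 1 takes expected time $O(n)$, with a constant depending on $\mathcal D$.*

Sorting has no such guarantees. In the model of Theorem 1, it takes time $\Omega(n\lg n)$ for every distribution without atoms. The analogue of Theorem 2 would sort *arbitrary* integers in expected linear time: sort $n$ samples of the input, recurse on the items never drawn, and merge.

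Section 2 describes the algorithm, Section 3 analyzes it, and Section 4 discusses related ideas and open cases.

## 2 Solution

### 2.1 General Intuition

The code lengths are determined by a few *cuts* in the sorted order of the weights. From partially sorted data, we compute a set of candidates for these cuts, and we continue sorting only near the candidates. A near tie between a heavy leaf and an internal node can create candidates far apart from each other. Many such ties require many heavy leaves, and the random fluctuation in the number of these leaves then breaks most of the ties.

We first *tag* the input, replacing $x_i$ by $x_i+(n+i)\varepsilon$ for an infinitesimal $\varepsilon>0$. Tagged numbers are stored as pairs and compared lexicographically. A code optimal for the tagged weights is optimal for the original ones. No two tagged weights have a ratio $2^s$ with $s\in\mathbb Z$.

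An *instance* $V$ is a nondecreasing sequence $V[1..n]$ of positive weights, with $V[r]=\infty$ for $r>n$. Instances are compared coordinatewise. We denote by $W$ the tagged input in sorted order, which the algorithm does not know.

Let $z_1\le\dots\le z_{2n-1}$ be the weights of the nodes of the Huffman tree of $V$, with leaves first on ties. The internal nodes have weights $y_j=z_{2j-1}+z_{2j}$, and depth is nonincreasing along $z$ [9]. A superscript indicates the instance when needed.

The first $2i$ nodes are the $2i$ smallest among $V$ and $y_1,\dots,y_{i-1}$. Let $\mathrm{next}_V(i)$ be the number of internal nodes among them. With $F_V(i)=y_1+\dots+y_i$, we get the recurrence of Larmore and Przytycka [13]:
$$F_V(i)=\min_{\max(0,2i-n)\le j<i}\big(V[1]+\dots+V[2i-j]+F_V(j)\big),\tag{1}$$
where the minimum is attained at $j=\mathrm{next}_V(i)$.

We call $0,\dots,n-1$ *states*, and $n-1$ the *root*. The *cut* of an edge $i\to j$ is $2i-j$. Iterating $\mathrm{next}_V$ from the root down to $0$ gives the *Huffman path* of $V$. Its $d$-th cut is the number of weights whose code length is at least $d$.

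*Example.* For $V=(2,3,4,8,11)$, the Huffman path is $4,3,2,1,0$. Its cuts are $5,4,3,2$, and the code lengths are $4,4,3,2,1$.

**Definition 1.** For instances $L\le U$ and $i\ge1$, let
$$\mathrm{lo}(i)=\#\{1\le j<i: y^U_j<L[2i-j+1]\},\qquad \mathrm{hi}(i)=\#\{1\le j<i: y^L_j<U[2i-j+1]\}.$$
The graph $\Gamma(L,U)$ has an edge $i\to j$ whenever $\mathrm{lo}(i)\le j\le\mathrm{hi}(i)$.

Both tests are monotone in $j$, so each count is the largest $j$ which passes the test, or $0$.

**Lemma 1.** *Let $L\le V\le U$.*

1. *We have $y^L\le y^V\le y^U$ and $\mathrm{lo}\le\mathrm{next}_V\le\mathrm{hi}$.*
2. *When $i$ increases by one, $\mathrm{lo}(i)$ and $\mathrm{hi}(i)$ increase by $0$, $1$ or $2$.*
3. *If $U\le\frac32L$, then along the iterates of $\mathrm{hi}$, the value $z^L_{2i}$ is multiplied by at most $3/4$ every two steps.*

*Proof.* The first $2i$ nodes depend monotonically on $V$ and $y_1,\dots,y_{i-1}$, so $y$ is monotone in $V$ by induction. For $L=U=V$, both counts equal $\mathrm{next}_V$. This proves the first claim.

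For the second, an index which passes for $i$ also passes for $i+1$. If $j+2$ passes for $i+1$, then $j$ passes for $i$.

For the third, let $j=\mathrm{hi}(i)\geq1$. If $j=\mathrm{next}_L(i)$, then $y_j^L\le z^L_{2i}$. Otherwise $L[2i-j+1]\le z^L_{2i}$, so $y^L_j<\frac32z^L_{2i}$. In both cases $z^L_{2j-1}\le y_j^L/2\le\frac34z^L_{2i}$, and the state after $j$ is at most $j-1$. ∎

### 2.2 Partially Sorted Weights

As in [4,12], the array is partitioned into *blocks* of consecutive ranks. Each block stores its minimum, maximum and sum. *Splitting* a block $B$ at its median takes time $O(|B|)$. The block with ranks $p+1,\dots,q$ *touches* the cuts $p,\dots,q$. A block is either *live* or *dead*, and dead blocks are never split.

An instance is *compatible* if its entries in each block lie between the stored minimum and maximum, and its entries in each dead block have the stored sum. In particular, $W$ is compatible.

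### 2.3 Algorithm "Splitting-Bounding-Pruning" (SBP)

The algorithm maintains a graph with edges $i\to j$ for $\mathrm{LO}(i)\le j\le\mathrm{HI}(i)$. A state or a cut is *reachable* if it occurs on a path from the root.

**Initialization.** Split blocks until each has its maximum at most $3/2$ times its minimum. The resulting blocks are called *classes*, and all are live. A block $B$ inside a class $A$ has *priority*
$$\pi(B)=n\cdot\max(A)\cdot|B|/|A|.$$
Set $\mathrm{LO}(i)=\max(0,2i-n)$ and $\mathrm{HI}(i)=i-1$.

There is one *stage* for each value $\tau=2^s\max(A)$, where $A$ is a class and $0\le s\le\lceil\lg n\rceil$. The stages run in decreasing order of $\tau$, and each consists of the next three phases.

**Splitting.** While some live block has $|B|\ge2$ and $\pi(B)>\tau$, split it.

**Bounding.** Form $L$ and $U$ by rounding each live block down to its minimum and up to its maximum, respectively. In both, fill each dead block with the same compatible sequence, made of copies of its minimum and maximum and one other value. With $\mathrm{lo}$ and $\mathrm{hi}$ as in Definition 1, replace $\mathrm{LO}$ by $\max(\mathrm{LO},\mathrm{lo})$ and $\mathrm{HI}$ by $\min(\mathrm{HI},\mathrm{hi})$.

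**Pruning.** Declare dead every block which touches no reachable cut.

**Conclusion.** After the last stage, assign the code lengths according to the remaining path.

As a *fallback*, if there are ever more than $n^{2\delta}$ classes or $n^{1-7\delta}$ blocks, stop, sort the input and run van Leeuwen's algorithm.

**Lemma 2.** *SBP computes an optimal prefix free code.*

*Proof.* We maintain two invariants:

- no dead block touches a reachable cut;
- $\mathrm{LO}(i)\le\mathrm{next}_V(i)\le\mathrm{HI}(i)$ for every compatible $V$ and every reachable $i\ge1$.

The graph and the set of compatible instances only shrink, so only the second invariant needs checking, and only after Bounding.

Before that phase, call $(i,j)$ *open* if $i$ is reachable and $\mathrm{LO}(i)<j\le\mathrm{HI}(i)$. Consider two compatible instances which agree on the live blocks. They have the same prefix sum at each reachable cut. By (1) and the invariant, they have the same $F$ at each reachable state. Since $y_j=F(j)-F(j-1)$, and since the block of rank $2i-j+1$ touches the cut $2i-j$,
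$$\text{they have the same }y_j\text{ and the same entry of rank }2i-j+1,\text{ for every open }(i,j).\tag{2}$$

Let $V$ be compatible, and round its live blocks down and up to get $V^\downarrow\le V\le V^\uparrow$. By (2), the tests for $(L,U)$ and for $(V^\downarrow,V^\uparrow)$ agree on open pairs.

As $L$ is compatible, $\mathrm{lo}(i)\le\mathrm{next}_L(i)\le\mathrm{HI}(i)$. So if $\mathrm{lo}(i)>\mathrm{LO}(i)$, the pair $(i,\mathrm{lo}(i))$ is open, and Lemma 1 gives $\mathrm{next}_V(i)\ge\mathrm{lo}(i)$. Symmetrically, if $\mathrm{hi}(i)<\mathrm{HI}(i)$, the pair $(i,\mathrm{hi}(i)+1)$ is open and $\mathrm{next}_V(i)\le\mathrm{hi}(i)$.

From the stage $\max(A)$ on, the live blocks of $A$ are singletons. In the last stage, therefore, $L=U$ and only the Huffman path of $W$ remains. Its cuts touch only singletons, so the array is partitioned at each of them. ∎

**Lemma 3.** *Apart from the splits and the fallback, SBP takes time $O(n)$. Its total time is within $O(n\lg n)$.*

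*Proof.* Suppose there are $c$ classes and at most $r$ blocks. In this proof we suppress polylogarithmic factors, which also cover multiplying a weight by an integer through repeated doubling.

There are $O(c)$ stages. In each, $L$ and $U$ have $O(r)$ runs, and [15] yields $y^L$ and $y^U$ as runs in time $O(r)$. We store these, and evaluate $\mathrm{LO}(i)$ or $\mathrm{HI}(i)$ on demand in time $O(c)$, by a binary search for each past stage.

Each node weighs between $1$ and $n$ times its heaviest leaf. By Lemma 1, all paths therefore have $O(c\lg n)$ edges, and iterating $\mathrm{hi}$ from the root computes a bound on their length.

To test the block with ranks $p+1,\dots,q$, define the sets of nonzero states
$$J_0=\{i:2i-\mathrm{HI}(i)\le q,\ 2i-\mathrm{LO}(i)\ge p\},\qquad J_{s+1}=\{i:\mathrm{LO}(i)\le\max J_s,\ \mathrm{HI}(i)\ge\min J_s\},$$
stopping at an empty set or at the length bound. By Lemma 1 these are intervals, found by binary search. Reachable states satisfy $\mathrm{LO}\le\mathrm{HI}$, so the block touches a reachable cut exactly when some $J_s$ contains the root.

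The total is $rc^3\lg^{O(1)}n\le n^{1-\delta}\lg^{O(1)}n$, plus $O(n)$ for the output. The splits and the fallback cost $O(n\lg n)$. ∎

## 3 Analysis

Section 3.1 bounds the cost of the splits by a property of the instance alone. Section 3.2 gives deterministic tools, which Section 3.3 applies to random weights. Throughout, $n$ is larger than a suitable constant.

### 3.1 Exposure

A *range* is an interval $[2^{b/2},2^{(b+1)/2})$ with $b\in\mathbb Z$, and a weight belongs to the range of its untagged value. Let $n_R$ be the number of weights in the range $R$. Let $K$ be the number of occupied ranges, and let $\mathcal H_0=\sum_R\frac{n_R}n\lg\frac n{n_R}$.

**Lemma 4.** *In an optimal code, each length occurs in at most four ranges, and each range receives at most three lengths. Hence $|\mathcal H-\mathcal H_0|\le2$ and $k/3\le K\le4k$.*

*Proof.* In an optimal tree, each node weighs at least as much as every deeper node. The two lightest nodes $u\le v$ at a given depth can be made siblings at no cost. So all nodes at that depth, except the lightest, lie in $[v,2v]$, which meets at most three ranges.

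The grandparent of a leaf of weight $x$ weighs at least $2x$. So does every leaf at least three levels above that leaf. ∎

**Definition 2.** A *$\tau$-perturbation* of $W$ replaces some weights of total at most $\tau$ by equally many positive weights of total at most $\tau$. A *$\tau$-pair* consists of $\tau$-perturbations $L\le W\le U$. A *$\tau$-path* is a path from the root to $0$ in $\Gamma(L,U)$, for some $\tau$-pair. The weight $x=W[r]$ is *$\tau$-exposed* if some $\tau$-path has a cut $t$ with $|t-r|\le\tau/x$.

Exposure is monotone in $\tau$.

**Lemma 5.** *The Initialization takes time $O(n(1+\mathcal H_0))$ and creates $O(K\lg n)$ classes. If a block $B$ is split later, all its weights are $2\pi(B)$-exposed. The later splits take time*
$$O\Big(\sum_x\#\{\text{powers of two }\tau\in[x,6nx]:x\text{ is }\tau\text{-exposed}\}\Big).$$

*Proof.* A block split during the Initialization meets two ranges, so there are at most $K$ such blocks at each depth. A weight at distance $h\ge1$ in rank from the nearest end of its range takes part in $O(1+\lg(n/h))$ such splits. Summing over the weights gives the first claim.

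Next we show that, after the stage $\tau$, every path from the root to $0$ is a $\tau$-path. The live blocks in a class $A$ are singletons or have size at most
$$\beta_A=\min\big(|A|,\lfloor\tau|A|/(n\max(A))\rfloor\big).$$
Form $W^+$ by replacing the $\beta_A$ smallest weights of each class by its maximum, and form $W^-$ symmetrically. Since $\sum_A\beta_A\max(A)\le\tau$, this is a $\tau$-pair. Moreover $W^-\le W^\downarrow$ and $W^\uparrow\le W^+$.

Let $i\to j$ be a surviving reachable edge. If $j>\mathrm{next}_W(i)$, then $(i,j)$ was open and passed the test for $\mathrm{hi}$. If $j<\mathrm{next}_W(i)$, then $(i,j+1)$ was open and failed the test for $\mathrm{lo}$. By (2) and Lemma 1, the test has the same outcome for $(W^-,W^+)$. In all cases the edge belongs to $\Gamma(W^-,W^+)$.

Now suppose that $B\subseteq A$ is split at the stage $\tau$. Then $\max(A)\le\tau<\pi(B)\le n\max(A)$, so there is a previous stage, of value at most $2\tau<2\pi(B)$. Some block $B'\supseteq B$ with $\pi(B')\le2\tau$ survived that stage, and hence touches a cut of a $2\pi(B)$-path. Every $x\in B$ satisfies $|B'|\le\pi(B')/x$, so $x$ is $2\pi(B)$-exposed.

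Finally, the priorities of the successive split blocks containing $x$ lie in $[x,\frac32nx]$, and each is at most $2/3$ of the preceding one. ∎

### 3.2 Effect of a Perturbation

Let $C_V(\theta)$, $I_V(\theta)$ and $N_V(\theta)$ count the leaves, the internal nodes and all the nodes of weight at most $\theta$. Define
$$\Phi_V(\theta)=\sum_{s\ge0}2^{-s}C_V(\theta/2^s)=C_V(\theta)+\tfrac12\Phi_V(\theta/2).$$
Collecting the contribution of each weight gives
$$\Phi_V(\theta)=2n-\sum_{x\in V}\varphi(x/\theta),\qquad\min(s,2)\le\varphi(s)\le\min(2s,2),\tag{3}$$
where $\varphi(s)=2^{-\lfloor\lg(1/s)\rfloor}$ for $s\le1$, and $\varphi(s)=2$ for $s>1$.

We omit the subscript for $W$. Because of the tags, $\Phi$ has jumps of size at most $1$.

**Lemma 6.** *For every instance $V$,*
$$|N_V(\theta)-\Phi_V(\theta)|=|I_V(\theta)-\tfrac12\Phi_V(\theta/2)|\le1 .$$
*If $V$ is a $\tau$-perturbation of $W$, then $|C_V(\theta)-C(\theta)|\le\tau/\theta$ and $|\Phi_V(\theta)-\Phi(\theta)|\le2\tau/\theta$.*

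*Proof.* From $2z_{2j-1}\le y_j\le2z_{2j}$ we get $|I_V(\theta)-\frac12N_V(\theta/2)|\le\frac12$. The error at $\theta$ is thus at most $\frac12$ plus half the error at $\theta/2$, and it vanishes for small $\theta$. The second claim follows from Definition 2 and (3). ∎

The next lemma says that a path follows the values $\Phi(\theta),\Phi(\theta/2),\dots$. Measured in weight, its error does not grow with the number of steps.

**Lemma 7.** *Let $(L,U)$ be a $\tau$-pair. Let $i_0\to i_1\to\cdots$ be any path in $\Gamma(L,U)$, with cuts $t_s=2i_s-i_{s+1}$. Let $\theta_s=\theta/2^s$ and $r\ge0$.*

1. *If $2i_0\le\Phi(\theta)+r$, then $2i_s-\Phi(\theta_s)$ and $t_s-C(\theta_s)$ are at most $O\big(((r+1)\theta+\tau)/\theta_s\big)$. If $2i_0\ge\Phi(\theta)-r$, the same bound holds for their negatives.*
2. *Suppose that $\theta\ge\tau$. If $2i_0\ge\Phi(\theta)+3$, then $t_0\ge C(\theta)$. If $2i_0\le\Phi(\theta)-3$, then $t_0\le C(\theta)$.*

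*Proof.* Consider an edge $i\to j$ with cut $t$. Either $j=0$ or $y^L_j<U[t+1]$. We also have $y^U_{j+1}\ge L[t]$; for $j=i-1$ this follows from $y^U_i>z^U_{2i}\ge U[i+1]$. Comparing $y^L_j$ and $y^U_{j+1}$ with any $\theta$, and using Lemma 6, gives
$$2j\le\Phi_L(\theta/2)+2\quad\text{or}\quad t\ge C_U(\theta),\tag{4}$$
$$2j\ge\Phi_U(\theta/2)-2\quad\text{or}\quad t\le C_L(\theta).\tag{5}$$

For $\theta\ge\tau$, we have $C_L(\theta)=C_U(\theta)=C(\theta)$, and both $\Phi_L(\theta/2)$ and $\Phi_U(\theta/2)$ are within $4$ of $\Phi(\theta/2)$. Since $t=2i-j$, the second claim follows.

For the first claim, let $E_s=\theta_s(2i_s-\Phi_L(\theta_s))$. Then $E_0\le r\theta+2\tau$ and $E_{s+1}=E_s+\theta_s(C_L(\theta_s)-t_s)$. By (4),
$$E_{s+1}\le\max\big(\theta_s,\ E_s+\theta_s(C_L(\theta_s)-C_U(\theta_s))\big).$$
The difference $C_L(\theta_s)-C_U(\theta_s)$ is at most the number of weights above $\theta_s$ in the multiset $U\setminus L$. This multiset has total weight at most $2\tau$, and $\sum_{\theta_s<x}\theta_s\le2x$ for every $x$. Hence $E_s\le(r+1)\theta+6\tau$, which bounds the states by Lemma 6.

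By (5), either $t_s\le C_L(\theta_s)$ or $t_s\le C_U(\theta_s)+2i_s-\Phi_U(\theta_s)+1$. This bounds the cuts. The lower bounds follow in the same way from $E_s=\theta_s(\Phi_U(\theta_s)-2i_s)$, with (4) and (5) exchanged. ∎

Ten heavier leaves outweigh any perturbation, with no additive error:

**Lemma 8.** *Let $V'$ be obtained from $V$ by replacing weights of total at most $2\tau$ by equally many weights. Suppose that ten of the new weights are at least $2\tau$, and that the others total at most $2\tau$. Then $I_V(\theta)\ge I_{V'}(\theta)$ for all $\theta\ge2\tau$.*

*Proof.* By Lemma 1, we may lower the ten weights to $h=2\tau$. Then $C_V=C_{V'}$ on $[h,\infty)$, so the claim is equivalent to $N_V\ge N_{V'}$ there. For $\theta\in[h,4h]$, equation (3) gives $\Phi_V(\theta)-\Phi_{V'}(\theta)\ge(10h-2h)/\theta\ge2$, and Lemma 6 concludes.

Let $\theta>4h$ be the least counterexample, and let $j=I_{V'}(\theta)\ge1$. If $y^{V'}_j\le4h$, then $j\le I_V(4h)$, a contradiction. Otherwise $z^{V'}_{2j}>2h$. Since $V'$ has a node of weight $h$, it follows that $z^{V'}_{2j-1}\ge h$. Both children thus lie in $[h,\theta)$, and by minimality the nodes with the same indices in $V$ are no heavier. So $y^V_j\le\theta$, again a contradiction. ∎

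### 3.3 Exposure of Random Weights

In this section the input consists of independent samples from $\mathcal D$. Fix a range $R=[a,\sqrt2a)$ whose expected population $\nu=n\mathcal D(R)$ is at least $\sqrt n$. Fix also a real $\tau\ge20a$ and an integer $Q\in[20,\nu^{1/3}]$.

Let $T=C(2\tau)$. A state is *heavy* if $2i\ge\Phi(2\tau)+3$, and *light* otherwise. By Lemma 7, every edge leaving a heavy state has a cut of at least $T$.

**The sparse case.** Suppose that $\mathcal D([2\tau,\infty))\le Q/n$. We call the outcome *good* if $n-T\le2Q$. This fails with probability $e^{-\Omega(Q)}$.

**The main case.** Otherwise, take the lowest $Q/n$ of the mass of $\mathcal D$ in $[2\tau,\infty)$, dividing an atom if necessary. Let $\tau'$ be its upper endpoint. We call samples from this part *shifters*, and samples from $R$ *donors*. The input can be generated as follows.

1. Choose the $G$ positions which hold a donor or a shifter, and draw the weights at all other positions.
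2. Order those $G$ positions at random, and draw both a donor and a shifter for each. Let $W_q$ be the tagged instance which uses the shifters at the first $q$ positions and the donors at the others.
3. Draw $X$ from $\mathrm{Bin}(G,Q/(\nu+Q))$, and set $W=W_X$.

Let $\mathcal F$ denote the outcome of the first two steps. We call the outcome *good* if $\nu/2\le G\le2\nu$ and $Q/2\le X\le2Q$. By Chernoff bounds, this fails with probability $e^{-\Omega(Q)}$. For such $G$, the conditional variance of $X$ is $\Theta(Q)$, so
$$\Pr[X=q\mid\mathcal F]\in O(Q^{-1/2})\quad\text{for every }q.\tag{6}$$

Write $\Phi_q$ for $\Phi_{W_q}$. We have $W_0\le W_1\le\cdots$, so $\Phi_q\le\Phi_0$. On a good outcome,
$$0\le\Phi_0-\Phi\le4Q\qquad\text{and}\qquad C(\tau')-T\le2Q.\tag{7}$$
The second inequality holds because every tagged weight in $(2\tau,\tau']$ is a shifter.

A state is *high* if $2i\ge\Phi_0(2\tau')+3$. This depends only on $\mathcal F$, and high states are heavy. The *entry* of a path from the root is the pair $(d,i)$, where $i$ is its first state which is not high and $d$ is the number of edges before that state. Entries are ordered lexicographically. Let $e(q)$ be the entry of the Huffman path of $W_q$, and $d(q)$ its first component.

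**Lemma 9.** *The entry $e(q)$ is nonincreasing in $q$. On a good outcome, every $\tau$-path of $W$ has its entry between $e(X+10)$ and $e(X-10)$. If $\nu/2\le G\le2\nu$, and $\Psi$ is a nondecreasing function of entries determined by $\mathcal F$, then*
$$\mathbb E\big[\big(\Psi(e(X-10))-\Psi(e(X+10))\big)\mathbf 1_{\rm good}\mid\mathcal F\big]\le O(Q^{-1/2})\,\big(\Psi(e(0))-\Psi(e(3Q))\big).$$

*Proof.* All the instances $W_q$ and their $\tau$-perturbations have the same weights above $2\tau'$, at the same ranks. Consider an edge $i\to j$ leaving a high state, for a $\tau$-pair of any $W_q$. By Lemma 7, the rank $2i-j+1$ holds one of these common weights, or $\infty$. Call this value $v$.

If $j=\mathrm{next}_{W_{q+1}}(i)\ge1$, then $y_j^{W_q}\le y_j^{W_{q+1}}<v$. Thus $\mathrm{next}_{W_{q+1}}\le\mathrm{next}_{W_q}$ on high states.

Now let $(L,U)$ be a $\tau$-pair of $W$. Ten donors weigh at most $\tau$, so Lemma 8 gives $I_{W_{X-10}}\ge I_L$ and $I_U\ge I_{W_{X+10}}$ on $[2\tau,\infty)$. Therefore $y^L_j<v$ implies $y_j^{W_{X-10}}<v$, and $y_j^{W_{X+10}}<v$ implies $y^U_j<v$. On high states this means
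$$\mathrm{next}_{W_{X+10}}\le\mathrm{lo}\le\mathrm{hi}\le\mathrm{next}_{W_{X-10}}.$$
All these maps are nondecreasing, so induction along the paths proves the first two claims.

For the last claim, apply (6). The sum of $\Psi(e(q-10))-\Psi(e(q+10))$ over $Q/2\le q\le2Q$ telescopes to at most $20(\Psi(e(0))-\Psi(e(3Q)))$. ∎

We also need to locate a $\tau$-path after its entry, on a good outcome. Its entry state is the root or follows a high state. By Lemma 7 and (7), it satisfies
$$\Phi(\tau')-O(1)\le2i\le\Phi(2\tau')+O(Q).\tag{8}$$
In particular, only $O(1)$ light states can be entry states.

If the entry state is heavy, we call the next state the *arrival* of the path. By Lemma 7, it satisfies
$$\Phi(\tau'/2)-O(1)\le2i\le\Phi(\tau')+O(Q).\tag{9}$$
In the sparse case, we define the arrival to be the root. In both cases, by Lemma 7 and (7),
$$\text{from the arrival on, every edge leaving a heavy state has its cut in }[T,T+O(Q)].\tag{10}$$

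Lemma 9 is useful only if $d(0)-d(3Q)$ is small. To control this, let the *lag* $\Lambda_\tau$ be the largest difference between the numbers of heavy states on two $\tau$-paths of $W$.

**Lemma 10.** *For all $\tau\ge20a$ and $s\ge1$,*
$$\Pr[\Lambda_\tau>s]\in O(s^{-1/4}+\nu^{-1/12}).$$
*Moreover, on a good outcome of the main case, with $\sigma=6Q\tau'$,*
$$d(0)-d(3Q)\le\Lambda_\sigma+O(\lg Q).\tag{11}$$

*Proof.* We begin with (11). The instances $W_0$ and $W_{3Q}$ form a $\sigma$-pair of $W$, so their Huffman paths are $\sigma$-paths. Let $V$ be either instance. It suffices to show that its path becomes light for $\sigma$ within $O(\lg Q)$ steps of its entry.

A state which is not high satisfies $2i<\Phi_0(2\sigma)+3\le\Phi(2\sigma)+4$, so it or its successor is light for $\sigma$. Conversely, $O(1)$ steps after becoming light for $\sigma$, the path has $2i\le N_V(2\sigma)$. By Lemma 1 with $L=U=V$, after $O(\lg Q)$ further steps it has $2i\le N_V(2\tau')\le\Phi_0(2\tau')+1$. It is then no longer high.

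Next we show that, on a good outcome of the main case,
$$\Lambda_\tau\le d(X-10)-d(X+10)+O(Q).\tag{12}$$
By Lemma 9, it suffices to show that the numbers of heavy states from the entries on differ by $O(Q)$. If some entry state is light, (8) gives $\Phi(\tau')\le\Phi(2\tau)+O(1)$. By (9), every path then becomes light within $O(Q)$ steps of its entry.

Otherwise, let $M$ be the sum of the weights at most $2\tau$. For $\tau\le\theta\le\tau'$, equations (3) and (7) give
$$M/\theta-4Q\le2T-\Phi(\theta)\le2M/\theta .$$
Put $u=T-i$. By (9), every arrival has $u\ge-O(Q)$ and $\max(u,Q)\in\Theta(M/\tau'+Q)$. An edge with cut $t$ maps $u$ to $2u+(t-T)$. By (10), while the state is heavy the new value lies in $[2u,2u+O(Q)]$. It also always exceeds $u$.

A state is light exactly when $u$ exceeds a fixed threshold $u^*$. Each path therefore needs
$$\lg\max\big(1,u^*/(M/\tau'+Q)\big)\pm O(Q)$$
steps from its arrival to become light. This proves (12). In the sparse case, the same argument from the root gives $\Lambda_\tau\in O(Q)$.

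Finally, let $f(s)=\sup_{\tau\ge20a}\Pr[\Lambda_\tau>s]$. For large $s$, choose $Q=\lfloor\min(s/c,\nu^{1/3})\rfloor$, where the constant $c$ makes the terms $O(Q)$ above at most $s/2$. Put $s'=sQ^{1/4}$.

By (11), a good outcome with $d(0)-d(3Q)>2s'$ has probability at most $f(s')$. When $d(0)-d(3Q)\le2s'$, apply Lemma 9 with $\Psi(d,i)=d$, then (12) and Markov's inequality. They bound the probability of a good outcome with $\Lambda_\tau>s$ by $O(Q^{-1/2}s'/s)$. Thus
$$f(s)\le O(Q^{-1/4})+f(sQ^{1/4}).$$
Iterate this inequality. The error terms decrease geometrically until $Q=\lfloor\nu^{1/3}\rfloor$. Since $\nu\ge\sqrt n$, a constant number of further iterations takes the argument beyond $n$, where $f$ vanishes. ∎

We can now prove the main estimate: within a range, the exposed fraction decays polynomially with the resolution.

**Lemma 11.** *For $1\le\lambda\le\nu$ and $\tau=a\nu/\lambda$, the expected number of $\tau$-exposed weights in $R$ is $O(\nu\lambda^{-1/48})$.*

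*Proof.* We may assume that $\lambda$ exceeds a large constant and, by monotonicity, that $\lambda\le\nu/20$. Set $Q=\lfloor\lambda^{1/3}\rfloor$ and $\rho=\tau/a\le\nu/Q^3$.

The ranks of $R$ lie in $(C(a),C(2a)]$, and a cut exposes only those within distance $\rho$. So all the cuts which are at least $T$ together expose $O(\rho)$ weights of $R$. In the first three steps below, the outcome is assumed good.

*Step 1: the bottom of a path.* Let $\beta/2\le\gamma\le\beta\le4\tau$. Consider all paths, for all $\tau$-pairs, which start at states with
$$\Phi(\gamma)-3\le2i\le\Phi(\beta)+3 .$$
We claim that together they expose, in $R$, only the weights in $\bigcup_s(\gamma/2^s,\beta/2^s]$ and $O(\rho)$ others.

While $\beta/2^s\ge a/2$, Lemma 7 confines the cut $t_s$ to
$$[C(\gamma/2^s)-O(\rho),\ C(\beta/2^s)+O(\rho)].$$
At most three of these values of $s$ have $\gamma/2^s<2a$, and the others give cuts above $C(2a)-O(\rho)$. Once $\beta/2^s<a/2$, the states satisfy $2i\le\Phi(a)+O(\rho)$. Lemma 7 with $\theta=a$ then bounds the cuts by $C(a)+O(\rho)$. This proves the claim.

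Since $\Phi$ has jumps of at most $1$, every light state has $|2i-\Phi(\theta)|\le3$ for some $\theta\le2\tau$. Taking $\gamma=\beta=\theta$, the paths from any one light state expose $O(\rho)$ weights of $R$.

*Step 2: few branchings after the arrival.* We claim that from any $S$ arrivals, the $\tau$-paths reach only $S+O(Q)$ distinct first light states.

Take the union of the graphs of all $\tau$-pairs. The successors of a state $i$ form an interval containing $\mathrm{next}_W(i)$. It suffices to show that the sum of (out-degree $-\,1$), over the heavy states at or below an arrival, is $O(Q)$. The bound (10) holds for all the edges leaving these states.

Suppose that such a state $i$ has both $j-1$ and $j$ as successors, and let $r=2i-j+1$. Then $T<r\le T+O(Q)$, so $W[r]>2\tau$ is unchanged by the perturbations. One pair has $y^L_j<W[r]$, and another has $y^U_j\ge W[r]$. Lemma 6, applied at $W[r]$ and just below it, gives $j=\frac12\Phi(W[r]/2)\pm O(1)$. As $(r,j)$ determines $i$, there are only $O(Q)$ such pairs $(i,j)$.

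In the sparse case the only arrival is the root, so $O(Q\rho)\subseteq O(\nu/Q)$ weights of $R$ are exposed.

*Step 3: markers.* In the main case, sort the $G$ donors and select every $\lceil G/Q\rceil$-th one. Scale each selected value by a power of two into $(\tau',2\tau']$. Adding the endpoints gives *markers*
$$\tau'=\mu_0<\dots<\mu_m=2\tau',\qquad m\le Q+1.$$
The donors span a ratio less than $2$, so each set $\bigcup_s(\mu_g/2^s,\mu_{g+1}/2^s]$ contains $O(\nu/Q)$ of them.

Let $g(i)$ be the largest $g<m$ with $\Phi_0(\mu_g)\le2i$, or $0$ if there is none. The function $\Psi(d,i)=md+g(i)$ is nondecreasing and determined by $\mathcal F$. Put
$$\Delta=\Psi(e(X-10))-\Psi(e(X+10)).$$
By Lemma 9, the entry states of the $\tau$-paths give at most $1+\Delta$ distinct values of $g$.

Consider a path whose entry state is heavy and has the value $g$. Put $\gamma=\mu_g/2$ and $\beta=\mu_{g+1}/2\le\tau'$. By (7), (8) and Lemma 7, its arrival satisfies $\Phi(\gamma)-O(1)\le2i\le\Phi(\beta)+O(Q)$. Call the arrival *regular* if
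$$\Phi(\gamma)+4Q\le2i\le\Phi(\beta)-4Q.\tag{13}$$
There are $O(Q^2)$ irregular arrivals and $O(1)$ light entry states. By Steps 1 and 2, their paths expose $O(Q^2\rho)\subseteq O(\nu/Q)$ weights of $R$.

Suppose that (13) holds and $\gamma\ge2\tau$. By Lemma 7, the next edge $i\to j$ has its cut $t$ in $[C(\gamma),C(\beta)]$. By (7), this interval has length at most $2Q$. Hence
$$2j-\Phi(\gamma/2)=2(2i-\Phi(\gamma))-2(t-C(\gamma))\ge4Q,$$
and likewise $\Phi(\beta/2)-2j\ge4Q$. So (13) persists, with $\gamma$ and $\beta$ halved at each step and all cuts at least $T$, until $\gamma<2\tau$. Step 1 then applies. The regular arrivals for one value of $g$ therefore expose $O(\nu/Q)$ weights of $R$.

In total, $O((1+\Delta)\nu/Q)$ weights of $R$ are exposed.

*Step 4: expectation.* If $d(0)-d(3Q)\le Q^{1/4}$, then $\Psi(e(0))-\Psi(e(3Q))\in O(Q^{5/4})$. Lemma 9 gives $\mathbb E[\Delta\mathbf 1_{\rm good}\mid\mathcal F]\in O(Q^{3/4})$, so these good outcomes contribute $O(\nu Q^{-1/4})$.

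By Lemma 10, the other good outcomes have probability $O(Q^{-1/16})$. Outcomes which are not good have probability $e^{-\Omega(Q)}$. On both we count all the weights of $R$. There are at most $2\nu$ of them, except with probability $e^{-\Omega(\nu)}$. The total is $O(\nu Q^{-1/16})=O(\nu\lambda^{-1/48})$. ∎

### 3.4 Upper Bound

Write $\nu_R=n\mathcal D(R)$. Let $Z$ be the number of weights which belong to some block of size at most $n^{2/3}$ that SBP splits.

**Lemma 12.** *We have $\mathbb EZ\in O(n^{1-1/360})$. The number of blocks triggers the fallback with probability $n^{-\Omega(1)}$.*

*Proof.* Before any fallback, there are at most $n^{2\delta}$ classes. The Initialization thus contributes $O(n^{2/3+2\delta})$ to $Z$, and the classes smaller than $n^{0.9}$ contribute at most $n^{0.9+2\delta}$.

Each class meets at most three ranges. Except with exponentially small probability, each occupied range with $\nu_R<n^{0.9}$ holds $O(n^{0.9})$ weights: apply a Chernoff bound to the range of each sample. These ranges contribute $O(n^{0.9+2\delta})$.

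By Lemma 5, any other weight $x$ counted by $Z$ is $O(n^{2/3+0.1}x)$-exposed. Lemma 11 applies to its range with $\lambda\in\Omega(n^{2/15})$. This gives the bound on $\mathbb EZ$.

There are at most $O(n^{1/3})+Z$ blocks. Since $7\delta<1/360$, Markov's inequality gives the second claim. ∎

**Lemma 13.** *SBP takes expected time $O(n(1+\mathbb E\mathcal H)+n\lg n\cdot\Pr[k>n^\delta])$.*

*Proof.* We bound the sum in Lemma 5 range by range. Let $R=[a,\sqrt2a)$ and $\hat\nu_R=\max(\nu_R,1)$.

If $\nu_R\ge\sqrt n$, the values $\tau\le a\nu_R$ contribute $O(\nu_R)$ in expectation, by Lemma 11 and a geometric series. There are $O(1+\lg(n/\nu_R))$ larger values of $\tau$. If $\nu_R<\sqrt n$, there are only $O(\lg n)\subseteq O(\lg(n/\hat\nu_R))$ values of $\tau$ altogether. The expected cost of the later splits is therefore
$$O\Big(n+\sum_R\mathbb E[n_R]\lg(n/\hat\nu_R)\Big).$$
For an occupied range, $\lg(n/\hat\nu_R)\le\lg(n/n_R)+n_R/\hat\nu_R$. Since $\mathbb E[n_R^2]/\hat\nu_R\le2\nu_R$, this cost is $O(n(1+\mathbb E\mathcal H_0))$. So is the cost of the Initialization, and Lemma 4 replaces $\mathcal H_0$ by $\mathcal H$.

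If $k\le n^\delta$, there are $O(n^\delta\lg n)\le n^{2\delta}$ classes. The fallback thus has probability at most $\Pr[k>n^\delta]+n^{-\Omega(1)}$. Lemma 3 covers the remaining work. ∎

*Proof of the Corollary.* The probabilities of the ranges decay exponentially in both directions, so they have finite entropy. By concavity, this entropy bounds $\mathbb E\mathcal H_0$. With probability $1-O(1/n)$, all weights lie in $[n^{-2/\eta},n^{2/\eta}]$, and then $k\in O(\lg n)$ by Lemma 4. ∎

For the word RAM we use two published results.

- A set of $n$ distinct one-word keys can be partitioned, deterministically and in linear time, into an ordered sequence of groups of size at most $\sqrt n$ (Han and Thorup [10]).
- Dynamic fusion trees sort $n$ one-word keys deterministically in time $O(n(1+\lg n/\lg w))$ (Pătraşcu and Thorup [16]).

Both extend to keys of $O(1)$ words, by simulating a longer word.

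**Lemma 14.** *On the word RAM, an optimal prefix free code for $n$ independent samples from any distribution on the positive $w$-bit integers can be computed in expected time $O(n)$.*

*Proof.* All the numbers handled by SBP fit in $O(1)$ words. If $w>n^\delta$, sort in linear time and run van Leeuwen's algorithm. Otherwise $K\le2w\le2n^\delta$, so the number of classes does not trigger the fallback.

The ranks at which blocks larger than $n^{2/3}$ can be split are known in advance, and there are $O(n^{1/3})$ of them. Partition the tagged weights using [10], and sort the groups containing these ranks, in additional time $O(n^{5/6}\lg n)$. Then compute the minima, maxima and sums of the corresponding blocks bottom-up. This prepares all the large splits in time $O(n)$.

The other splits cost $O(Z\lg n)$. By Lemma 12, they and the fallback take expected time $o(n)$. Lemma 3 covers the rest. ∎

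### 3.5 Lower Bound

**Lemma 15.** *Consider an always correct algorithm, possibly randomized, which learns about its input through tests with a bounded number of outcomes, and writes the $n$ code lengths. For every $\mathcal D$, its expected time is $\Omega(n(1+\mathbb E\mathcal H))$.*

*Proof.* Fix the random choices of the algorithm, and condition on the multiset of untagged weights. The sequence of the ranges of $x_1,\dots,x_n$ is then uniform among
$$n!\Big/\prod_Rn_R!\ \ge\ 2^{n\mathcal H_0}e^{-n}$$
possibilities. A heavier weight never receives a longer codeword, so the output determines the multiset of weights of each length. By Lemma 4, each output is consistent with at most $4^n$ sequences of ranges.

The output thus has entropy at least $n\mathcal H_0-O(n)$, and the expected number of tests is at least a constant fraction of this. Writing the output takes time $\Omega(n)$. Averaging over the multisets and applying Lemma 4 gives the claim. ∎

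## 4 Discussion

For independent, identically distributed weights, the bound $O(n\lg k)$ sought by Belal and Elmasry holds in expectation for every distribution. The entropy bound sought by Barbay holds under the condition on $k$ in Theorem 1. Linear expected time holds on the word RAM without that condition.

### 4.1 Relation to previous work

The use of medians and partial sums in place of sorting comes from [4,6,12], and the view of a code as a path comes from [13]. Discarding blocks before sorting them follows the adaptive geometric algorithms studied by Afshani *et al.* [1].

In their work on dynamic Huffman coding, Seddighin and Seddighin [17] also use monotone paths, and the fact that an update moves each node by few positions. Lemmas 6 and 7 are estimates of this kind, in terms of the total weight changed.

Lemma 9 is related in spirit to Erdős's antichain argument for the Littlewood–Offord problem [8]. Using randomness to rule out near ties is also central to the analysis of random knapsack instances by Beier and Vöcking [7]. Here the randomness used is the *number* of weights in an interval, which is why no assumption on densities is needed.

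### 4.2 Potential practical impact

We have not optimized the exponents, and the hidden constants are very large, so the results are asymptotic. They also rely on independence. The frequencies of the words in a given text need not behave like independent samples.

### 4.3 Perspectives

The condition on $k$ serves only to pay for the bookkeeping of Lemma 3. Without the fallback, the splits alone cost $O(n(1+\mathbb E\mathcal H))$ in expectation for every distribution. A more local implementation of Bounding and Pruning might therefore remove the condition.

We claim no improvement in the worst case. In particular, we leave open whether optimal prefix free codes for arbitrary unsorted integers can be computed in linear time on the word RAM. It would also be interesting to extend the analysis to codes of bounded length and to larger output alphabets.

## References

1. P. Afshani, J. Barbay, T. M. Chan. Instance-optimal geometric algorithms. *J. ACM* 64(1), 2017.
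2. A. Andersson, T. Hagerup, S. Nilsson, R. Raman. Sorting in linear time? *STOC*, 1995.
3. *Lowering the word size for expected linear time integer sorting.* arXiv:2612.47126.
4. J. Barbay. Optimal prefix free codes with partial sorting. arXiv:1602.00023; *CPM*, 2016; *Algorithms* 13(1), 2020.
5. J. Barbay. Optimal prefix free code in linear time. arXiv:1204.5801.
6. A. Belal, A. Elmasry. Optimal prefix codes with fewer distinct codeword lengths are faster to construct. arXiv:cs/0509015; preliminary version in *STACS*, 2006.
7. R. Beier, B. Vöcking. Random knapsack in expected polynomial time. *STOC*, 2003.
8. P. Erdős. On a lemma of Littlewood and Offord. *Bull. AMS* 51, 1945.
9. R. G. Gallager. Variations on a theme by Huffman. *IEEE Trans. Inform. Theory* 24(6), 1978.
10. Y. Han, M. Thorup. Integer sorting in $O(n\sqrt{\log\log n})$ expected time and linear space. *FOCS*, 2002.
11. D. A. Huffman. A method for the construction of minimum-redundancy codes. *Proc. IRE* 40(9), 1952.
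12. R. M. Karp, R. Motwani, P. Raghavan. Deferred data structuring. *SIAM J. Comput.* 17(5), 1988.
13. L. L. Larmore, T. M. Przytycka. Constructing Huffman trees in parallel. *SIAM J. Comput.* 24(6), 1995.
14. J. van Leeuwen. On the construction of Huffman trees. *ICALP*, 1976.
15. A. Moffat, A. Turpin. Efficient construction of minimum-redundancy codes for large alphabets. *IEEE Trans. Inform. Theory* 44(4), 1998.
16. M. Pătraşcu, M. Thorup. Dynamic integer sets with optimal rank, select, and predecessor search. *FOCS*, 2014.
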